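\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\roman*.}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\Rp}{\mathbb R_+}
\newcommand{\eps}{\varepsilon}

\title[Robust dividend policy for every degree of ambiguity aversion]{Robust dividend policy for every degree of ambiguity aversion: Epstein--Zin equivalence, lump sums and liquidation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
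Chen, Park and Wong identified the Epstein--Zin utility of a continuous, square-integrable dividend stream with Maenhout's robust criterion for aversion parameters $R\in(0,1)$. In a Brownian filtration, we prove this equivalence for every $R>0$ and allow lump sums, an infinite horizon and, through a monotone limit, a zero bankruptcy payout. The alternative models are equivalent to the reference model and have an integrable penalty factor. The total payout must be finite, with utility integrable from above; the latter is automatic when $R>1$. We then solve the dividend problem for every $R>0$ and every nondegenerate diffusion surplus with locally Lipschitz coefficients and $\mu(x)-\rho x$ bounded above, where $\mu$ is the drift and $\rho$ the discount rate. The value function is the unique solution of a variational inequality with asymptotic slope one. Optimal strategies exist from all initial states exactly when the payout region is unbounded, and they can be taken to be band strategies. If the bankruptcy payout is small, a firm with little surplus liquidates voluntarily, and no positive dividend threshold is optimal from all initial states.
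\end{abstract}

\maketitle

\section{Introduction}

Black \cite{Black} proposed explaining dividends by letting investors derive utility from them. Chen, Park and Wong \cite{CPW} built a continuous-time model on this proposal. Their investor has Epstein--Zin (EZ) preferences \cite{EZ,DE} with risk aversion $R$ and infinite elasticity of intertemporal substitution. Their executive maximizes expected discounted dividends but distrusts the drift of the surplus, and weighs alternative models with Maenhout's penalty \cite{Mae}.

Two theorems form the core of \cite{CPW}. Theorem~2.10 there states that the two agents rank dividend policies alike when ambiguity aversion equals $R$. It assumes $R<1$, dividends that are continuous after time zero, square integrability, a finite ruin time and a strictly positive bankruptcy payout. Theorem~2.17 states that a threshold strategy is optimal, under further conditions on the shape of the coefficients and the size of that payout. The range $R>1$ is left open. This paper extends both theorems.

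The first goal is the equivalence. Theorem~\ref{thm:equiv} proves it in a Brownian filtration for all $R>0$ and for right-continuous dividends with arbitrary jumps. The bankruptcy payout may vanish and ruin need not occur. The total payout needs a moment of order $1-R$ if $R<1$ and a logarithmic moment if $R=1$. If $R>1$, it only has to be finite. Two modelling points matter here. A lump sum must be valued by integrating marginal utility across the jump (Remark~\ref{rem:jump}). Also, we require the alternative models to have an integrable penalty factor and to be equivalent to the reference model over the whole horizon. For $R<1$ this follows from the conditions in \cite{CPW}, while for $R\ge1$ the second requirement cannot be omitted (Remark~\ref{rem:class}).

The second goal is the optimal policy. We assume locally Lipschitz coefficients and positive volatility, and of the structural conditions in \cite{CPW} we keep only the upper bound on $\mu(x)-\rho x$. Read from right to left, the Hamilton--Jacobi--Bellman variational inequality (HJB-VI) is an ordinary differential equation whose slope is reflected at one. A single shooting parameter therefore produces all free boundaries at once, however many there are. Theorem~\ref{thm:policy} identifies the value function, constructs band strategies with possibly infinitely many bands, and gives a necessary and sufficient condition for optimal strategies to exist from every initial state.

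The resulting policies can differ in kind from thresholds (Theorem~\ref{thm:shape}). For each $R>0$, if the bankruptcy payout is small enough, a firm with little surplus pays it all out and closes. This already happens for Brownian motion with drift and zero payout. Under an interval condition that covers this model, the Ornstein--Uhlenbeck model and the models of \cite{CPW}, the policy consists of one liquidation level and one dividend level. The liquidation level is nondecreasing in $R$, which gives a monotone version of the ``signaling confidence'' of \cite{CPW}. Closing the firm requires a lump sum at a random time, so the extension of the equivalence is needed for the control problem. We also find that \cite[Theorem~2.17]{CPW} needs an additional hypothesis (Remark~\ref{rem:CPW}).

We turn to related work. The link between robustness and recursive utility for consumption is due to Maenhout \cite{Mae} and Skiadas \cite{Ski}. We take the completion of squares from \cite{Ski,CPW}, and the bound on the worst-case density and the perturbation of the terminal payout from \cite{CPW}. Herdegen, Hobson and Jerome \cite{HHJ} extend EZ utility by monotone limits. Dahl and {\O}ksendal \cite{DO} study singular recursive utility, and Bahlali and Tangpi \cite{BT} study backward equations with driver $|z|^2/y$. Our jump rule is of the type introduced by Marcus \cite{Mar}.

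For risk-neutral dividends from a general diffusion, see Shreve, Lehoczky and Gaver \cite{SLG}. Saarinen \cite{Saa} recently characterized when one barrier is optimal in that setting with zero terminal payout. Under ambiguity, Chakraborty, Cohen and Young \cite{CCY} obtain a threshold policy for an unscaled entropy penalty. Feng, Zhu and Siu \cite{FZS} and Boonen, Dela Vega and Garces \cite{BDG} obtain barrier policies for Maenhout's penalty in models where risk can be reinsured. Band strategies are classical for compound Poisson surplus; see Azcue and Muler \cite{AM}. Voluntary liquidation occurs in other models in \cite{LMW,RRS,Saa}. Our comparison argument uses the Riccati equation for $v'/v$, which also appears in the shooting method that \cite{CPW} adapts from Cohen, Hening and Sun \cite{CHS}.

Section~\ref{sec:main} defines the two preferences and states the results. Section~\ref{sec:proofs} contains the proofs.

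\subsection{Notation and preliminaries}
Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$, with augmented filtration $(\mathcal F_t)$ and $\mathcal F=\mathcal F_\infty$. Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\Rp=[0,\infty)$. Fix $R\in(0,\infty)$ and put
\[
u(y)=\frac{y^{1-R}}{1-R}\quad(R\ne1),\qquad u(y)=\log y\quad(R=1),\qquad u(0)=u(0+).
\]
We freely use martingale representation, and It\^o's formula for $C^1$ functions with locally Lipschitz derivative \cite[Section~IV.7]{Pro}. We also quote two results.
\begin{enumerate}
\item[(K)] Consider a scalar Brownian backward equation on $[0,1]$ with bounded terminal value. If its driver is progressively measurable, continuous in $(y,z)$ and bounded in modulus by a constant times $1+z^2$, then it has a solution with bounded continuous $Y$ and $\E\int_0^1Z_t^2dt<\infty$ (\cite[Theorem~2.3]{Kob}; see also \cite{LSM}).
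\item[(M)] The pointwise limit of an increasing sequence of nonnegative c\`adl\`ag supermartingales, with initial values bounded by a common constant, is a.s.\ c\`adl\`ag \cite[Theorem~VI.18]{DM}.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Epstein--Zin utility under dividend flows with lump sums}

\begin{dfn}
A \emph{plan} $(C,\xi)$ consists of an adapted, c\`adl\`ag, nondecreasing process $C\ge0$, with $C_{0-}=0$, and a random variable $\xi\ge0$, such that
\begin{equation}\label{eq:plan}
C_\infty+\xi<\infty\ \text{ a.s.},\qquad \E|u(1+C_\infty+\xi)|<\infty .
\end{equation}
It is \emph{regular} if $\xi>0$ a.s.\ and $\E|u(\xi)|<\infty$.
\end{dfn}

The second condition in \eqref{eq:plan} always holds when $R>1$. In the dividend problem, $C$ is the cumulative discounted dividend, stopped at ruin, and $\xi$ is the discounted bankruptcy payout.

For $y>0$, $\ell\ge0$ and a positive process $Y$, set
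\[
g(y,\ell)=\int_0^1(y+s\ell)^{-R}\,ds,\qquad A^Y_t=\int_{(0,t]}g(Y_s,\Delta C_s)\,dC_s .
\]
Thus $g(y,0)=u'(y)$ and $\ell g(y,\ell)=u(y+\ell)-u(y)$, and $g$ decreases in $y$.

\begin{dfn}
A \emph{utility} of a regular plan is a positive, adapted, c\`adl\`ag process $Y$ with $\E A^Y_\infty<\infty$ and
\begin{equation}\label{eq:EZ}
u(Y_t)=\E_t\big[u(\xi)+A^Y_\infty-A^Y_t\big],\qquad t\ge0 .
\end{equation}
\end{dfn}

We measure utility in units of money, and $Y_t$ excludes the payment at time $t$. The initial value of the whole plan is $C_0+Y_0$.

\begin{rem}\label{rem:jump}
If $R<1$ and $C$ is continuous with $C_0=0$, then \eqref{eq:EZ} is equation (2.5) of \cite{CPW} for $V=Y^{1-R}$. That equation assigns to an initial lump sum $\ell$ the marginal utility at a single point. For immediate liquidation with a constant $\xi>0$, it reads $u(y)=u(\xi)+\ell u'(y)$. By strict concavity, the robust value $y=\xi+\ell$ does not solve this. So the jump rule in $g$ is needed even at time zero.
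\end{rem}

\begin{pro}\label{pro:EZ}
Every regular plan has a unique utility $Y(C,\xi)$. For every plan, $Y_t(C,\xi+\eps)$ is nondecreasing in $\eps\in(0,1]$. For a regular plan,
\begin{equation}\label{eq:ext}
Y_t(C,\xi)=\lim_{\eps\downarrow0}Y_t(C,\xi+\eps).
\end{equation}
\end{pro}

For a plan that is not regular, we take \eqref{eq:ext} as the definition of its EZ utility. Corollary~\ref{cor:disc} supports both this definition and the jump rule.

\subsection{Robust dividend criterion under Maenhout preferences}
For a progressively measurable $\theta$ with $\int_0^\infty\theta_t^2dt<\infty$ a.s., define
\[
\eta^\theta_t=\exp\Big(\int_0^t\theta_s\,dW_s-\frac12\int_0^t\theta_s^2ds\Big),\qquad
L^\theta_t=\eta^\theta_t\exp\Big(\frac1{2R}\int_0^t\theta_s^2ds\Big).
\]

\begin{dfn}
Let $\Theta$ be the set of such $\theta$ with $\E\eta^\theta_\infty=1$ and $\E L^\theta_\infty<\infty$. Let $\Theta_b\subset\Theta$ consist of those for which $L^\theta$ is bounded. The \emph{robust criterion} of a plan is
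\begin{equation}\label{eq:rob}
\V_t=\operatorname*{ess\,inf}_{\theta\in\Theta}\V^\theta_t,\qquad
\V^\theta_t=\frac1{L^\theta_t}\,\E_t\Big[\int_{(t,\infty)}L^\theta_s\,dC_s+L^\theta_\infty\xi\Big].
\end{equation}
\end{dfn}

Write $\E^\theta$ for expectation under $\eta^\theta_\infty\,d\PP$. Then $\V^\theta$ is the solution, used in \cite[proof of Proposition~2.9]{CPW}, of Maenhout's recursion
\[
\V^\theta_t=\E^\theta_t\Big[C_\infty-C_t+\int_t^\infty\frac{\theta_s^2}{2R}\V_s^\theta\,ds+\xi\Big].
\]
For $\theta\in\Theta$, the process $L^\theta$ is a positive submartingale with $L^\theta_t\le\E_tL^\theta_\infty$. In particular, it is of class (D).

\begin{rem}\label{rem:class}
In \cite{CPW}, $\eta^\theta$ need only be a martingale on finite horizons, and $L^\theta_\tau\in L^2$ at the finite ruin time $\tau$.

Suppose $R<1$. The process $(L^\theta)^{1-1/R}$ is a stochastic exponential, hence a supermartingale. Jensen's inequality gives $\eta^\theta_{t\wedge\tau}\le L^\theta_{t\wedge\tau}\le\E_tL^\theta_\tau$. So the kernels of \cite{CPW}, set to zero after $\tau$, belong to $\Theta$. Conversely, for square-integrable plans, all of $\Theta_b$ is admissible in \cite{CPW}.

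Suppose $R\ge1$. Let $\tau$ be the first zero of $1+W$, and take $C=0$, $\xi=1$ and $\theta=n\mathbf 1_{[0,\tau]}$. Then $L^\theta_\infty\le e^{-n}$. If the condition $\E\eta^\theta_\infty=1$ were dropped, \eqref{eq:rob} would value a sure unit payment at zero.
\end{rem}

\subsection{Main theorems}

\begin{thm}\label{thm:equiv}
Let $R\in(0,\infty)$ and let $(C,\xi)$ be a plan. For every $t\ge0$,
\[
Y_t(C,\xi)=\V_t\qquad\text{a.s.}
\]
There are $\theta^n\in\Theta_b$ with $\V^{\theta^n}_t\to\V_t$ a.s.\ for every $t$. If $C$ is constant after a stopping time $\tau$ and $\xi$ is $\mathcal F_\tau$-measurable, they can be chosen to vanish after $\tau$.
\end{thm}

Hence the two agents have the same value and the same optimizers over any family of plans. By Remarks~\ref{rem:jump} and \ref{rem:class}, the theorem contains \cite[Theorem~2.10]{CPW}, with the initial lump sum valued as above.

For a grid $\pi=\{0=t_0<\dots<t_k\}$, put $t_{k+1}=\infty$ and $U^\pi_{k+1}=\xi$. The discrete-time EZ recursion with infinite elasticity is
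\[
u(U^\pi_j)=\E_{t_j}\big[u(C_{t_{j+1}}-C_{t_j}+U^\pi_{j+1})\big],\qquad j=k,\dots,0 .
\]

\begin{cor}\label{cor:disc}
If $\E[C_\infty+\xi]<\infty$, then $U^\pi_0\to Y_0(C,\xi)$ as $t_k\to\infty$ and $\max_{j<k}(t_{j+1}-t_j)\to0$.
\end{cor}

We now consider the optimal policy.

\begin{as}\label{as:main}
The discount rate is $\rho>0$ and the bankruptcy payout is $\xi_0\ge0$. The functions $\mu,\sigma$ are locally Lipschitz on $\Rp$, and $\sigma>0$ on $\Rp$. For some $c\ge0$, we have $\mu(x)\le\rho(x+c)$ for all $x\ge0$.
\end{as}

A \emph{strategy} from $x\ge0$ is an adapted, c\`adl\`ag, nondecreasing $D\ge0$, with $D_{0-}=0$, for which
\[
X_t=x+\int_0^{t\wedge\tau}\mu(X_s)\,ds+\int_0^{t\wedge\tau}\sigma(X_s)\,dW_s-D_t,\qquad \tau=\inf\{t\ge0:X_t=0\},
\]
has a nonnegative adapted solution on $\Rp$. We set $X_{0-}=x$. The strategy pays
\[
C_t=\int_{[0,t]}e^{-\rho s}dD_s,\qquad \xi=e^{-\rho\tau}\xi_0,
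\]
with $\xi=0$ on $\{\tau=\infty\}$. By \eqref{eq:K} below, $\E[C_\infty+\xi]<\infty$, so this is a plan. Define
\[
J(x,D)=C_0+Y_0(C,\xi)=C_0+\V_0,\qquad \V(x)=\sup_DJ(x,D).
\]
As in \cite{CPW}, put
\[
\cL v=\frac{\sigma^2}2v''+\mu v'-\frac{R\sigma^2}2\frac{(v')^2}v-\rho v,\qquad
Q(y;x)=\rho y^2-\mu(x)y+\frac R2\sigma^2(x).
\]
The HJB-VI is $\max\{\cL v,1-v'\}=0$ with $v(0)=\xi_0$, in the following sense.

\begin{dfn}
Let $I=[0,N]$ or $I=\Rp$. A \emph{supersolution} on $I$ is a function $v\in C^1(I)$ with locally Lipschitz derivative such that $v(0)\ge\xi_0$, $v'\ge1$ and $\cL v\le0$ a.e. It is a \emph{solution} if also $v(0)=\xi_0$ and $\cL v=0$ a.e.\ on $\{v'>1\}$.
\end{dfn}

\begin{pro}\label{pro:HJB}
Let $R>0$ and let Assumption~\ref{as:main} hold. For each $N>0$ there is a unique solution $v_N$ on $[0,N]$ with $v_N'(N)=1$. There is a unique solution $v^*$ on $\Rp$ with $v^*(x)/x\to1$ as $x\to\infty$. Moreover,
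\begin{equation}\label{eq:sandwich}
x+\xi_0\le v^*(x)\le x+\xi_0+c\ \text{ on }\Rp,\qquad v_N\le v^*\le(1+c/N)v_N\ \text{ on }[0,N].
\end{equation}
\end{pro}

\begin{dfn}\label{dfn:band}
Let $G\subset(0,\infty)$ be a union of intervals $(l_i,r_i)$, $i=0,1,\dots$, with disjoint closures and $r_0=\infty$. Call the sets $I_i=(l_i,r_i]\cap\mathbb R$ \emph{bands}. If there are finitely many, the \emph{band strategy} of $G$ follows two rules until ruin.
\begin{enumerate}
\item If the surplus starts in or reaches $I_i$, a lump sum brings it down to $l_i$.
\item Otherwise, the surplus is reflected downwards at the nearest $l_i$ at or above it.
\end{enumerate}
If there are infinitely many bands, the band strategy is the right-continuous version of the limit of the strategies for $I_0,\dots,I_n$, stopped at its own ruin time.
\end{dfn}

With finitely many bands, this concatenates finitely many reflected equations with Lipschitz coefficients, each of which has a unique strong solution \cite{Tan}. Lemma~\ref{lem:band} shows that the limit exists.

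For $0\le a<b$, the band strategy of $(0,a)\cup(b,\infty)$ is called the \emph{$(a,b)$-strategy}. It pays out any excess over $b$ and liquidates once the surplus is at most $a$. The \emph{$b$-threshold strategy}, $b\ge0$, is the band strategy of $(b,\infty)$.

Extend $v_N$ to $\Rp$ with slope one. Let $G_N$ be the interior of $\{x>0:v_N'(x)=1\}$. Its components have disjoint closures because $v_N'$ is continuous. Let $D^N$ be its band strategy.

\begin{thm}\label{thm:policy}
Let $R>0$ and let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item The value function is $\V=v^*$.
\item For all $N>0$ and $x\ge0$, $J(x,D^N)=v_N(x)$. Hence, from $x\le N$, the strategy $D^N$ earns at least $\V(x)/(1+c/N)$, and it is optimal if $\V'(N)=1$.
\item An optimal strategy exists from every $x\ge0$ if and only if the payout region $\{\V'=1\}$ is unbounded.
\end{enumerate}
\end{thm}

The shape of the policy is governed by the explicit sets
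\[
H_m=\{x>0:Q(x+m;x)<0\},\qquad m\ge\xi_0 .
\]

\begin{thm}\label{thm:shape}
Let $R>0$ and let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item Immediate liquidation is optimal from every $x$ if and only if $H_{\xi_0}=\emptyset$.
\item Suppose that, for some $N\in(0,\infty)$, $H_m\subset(0,N)$ for all $m\ge\xi_0$. Then $D^N$ is optimal from every $x$.
\item In the setting of {\rm ii}, suppose also that each $H_m$ is an interval or empty, and that $H_{\xi_0}\neq\emptyset$. Then $\{x>0:\V'(x)>1\}=(a,b)$, where $0\le a<b\le N$ and $a\le\inf H_{\xi_0}$. The $(a,b)$-strategy is optimal from every $x$.
\item There is $\delta>0$, independent of $\xi_0$, with the following property. If $\xi_0<\delta$, then $\V(x)=x+\xi_0$ on $[0,\delta-\xi_0]$, and every $b$-threshold strategy with $b>0$ is strictly suboptimal from each $x\in(0,b\wedge(\delta-\xi_0))$.
\end{enumerate}
\end{thm}

\begin{rem}
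The condition in ii holds if $\mu(x)\le\rho(x+\xi_0)$ for all large $x$. The interval condition in iii holds if $\mu$ is concave and $\sigma$ is convex, because then
\[
\frac{Q(x+m;x)}{x+m}=\rho(x+m)-\mu(x)+\frac{R\sigma^2(x)}{2(x+m)}
\]
is convex in $x$. This covers Brownian motion with drift and the mean-reverting Ornstein--Uhlenbeck process, for all $R>0$ and $\xi_0\ge0$.

For example, take constants $\mu,\sigma>0$ and $\xi_0=0$. If $2R\rho\sigma^2\ge\mu^2$, the firm liquidates at once. Otherwise an $(a,b)$-strategy with $a>0$ is optimal, and no threshold strategy is optimal from all $x$.
\end{rem}

\begin{rem}\label{rem:CPW}
Let $\psi^-(x)\le\psi^+(x)$ be the roots of $Q(\cdot\,;x)$. Under \cite[Assumption~2.12]{CPW}, and in its notation, $\psi^+(x)-x$ is unimodal with maximum $\bar\xi=\psi^+(\underline b)-\underline b>\xi_0$, and
\[
H_m=\{x\in(0,\overline b):\psi^+(x)-x>m\}\subset(0,\hat b).
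\]
So part iii applies. If $\xi_0<\psi^+(0)$, then $a=0$, and we recover the threshold optimality of \cite[Theorem~2.17]{CPW}.

The inequality $\xi_0<\psi^+(0)$ is not part of that assumption, and some condition of this kind is needed. If $\psi^+(0)<\bar\xi$ and $\xi_0$ is sufficiently close to $\bar\xi$ from below, then immediate liquidation beats every positive threshold from small $x>0$. We prove this in Section~\ref{sec:last}.
\end{rem}

\subsection{Sensitivity with respect to ambiguity aversion}

\begin{cor}\label{cor:sens}
Under Assumption~\ref{as:main}, the functions $\V$ and $\V'$ depend continuously on $(R,\xi_0)\in(0,\infty)\times\Rp$, locally uniformly in $x$. The value $\V(x)$ is nonincreasing in $R$. The liquidation level $\sup\{x:\V(x)=x+\xi_0\}\in[0,\infty]$ is nondecreasing in $R$.
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Well-posedness and equivalence: Proof of Proposition \ref{pro:EZ} and Theorem \ref{thm:equiv}}
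Both preferences are related to the equation
\begin{equation}\label{eq:B}
dY_t=-dC_t+\frac R2\frac{Z_t^2}{Y_t}\,dt+Z_t\,dW_t\quad(t>0),\qquad \lim_{t\to\infty}Y_t=\xi .
\end{equation}
Here $Y\ge0$ is c\`adl\`ag, $Z=0$ on $\{Y=0\}$, and $0/0=0$. We set $Y_\infty=\xi$ and $\Delta C_\infty=0$. For $L=L^\theta$ we have $dL=L(\theta\,dW+\frac{\theta^2}{2R}dt)$, so \eqref{eq:B} gives
\begin{equation}\label{eq:square}
d(LY)+L\,dC=\frac{LY}{2R}\Big(\theta+\frac{RZ}Y\Big)^2dt+L(Z+\theta Y)\,dW .
\end{equation}

\begin{lem}\label{lem:dual}
Let $(Y,Z)$ solve \eqref{eq:B}.
\begin{enumerate}
\item If $Y$ is bounded, then $Y_t\le\V^\theta_t$ for all $\theta\in\Theta$.
\item If $Y\ge\eps>0$ and $\int_0^\infty Z_t^2dt<\infty$ a.s., then $\theta^*=-RZ/Y$ belongs to $\Theta_b$ and $\V_t^{\theta^*}\le Y_t$.
\end{enumerate}
\end{lem}

\begin{proof}
i. By \eqref{eq:square}, there are stopping times $T_n\uparrow\infty$, $T_n\ge t$, with
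\[
L_tY_t\le\E_t\Big[L_{T_n}Y_{T_n}+\int_{(t,T_n]}L\,dC\Big].
\]
The first term converges in $L^1$ to $L_\infty\xi$, because $L$ is of class (D) and $Y$ is bounded. The second converges monotonically.

ii. It\^o's formula gives
\[
d\log Y=\frac ZY\,dW+\frac{R-1}2\frac{Z^2}{Y^2}\,dt-d\Lambda=-\frac1R\,d\log L^{\theta^*}-d\Lambda,
\]
where $\Lambda$ is nondecreasing. Hence $\eta^{\theta^*}\le L^{\theta^*}\le(Y_0/Y)^R\le(Y_0/\eps)^R$, and $\theta^*\in\Theta_b$. By \eqref{eq:square}, $L^{\theta^*}Y+\int L^{\theta^*}dC$ is a nonnegative local martingale. Fatou's lemma gives the inequality.
\end{proof}

\begin{lem}\label{lem:unique}
A regular plan has at most one utility. A positive, adapted, c\`adl\`ag $Y$ has the dynamics in \eqref{eq:B} for some $Z$ if and only if $M=u(Y)+A^Y$ is a local martingale. In that case, $dM=Y^{-R}Z\,dW$.
\end{lem}

\begin{proof}
By the definition of $g$,
\begin{equation}\label{eq:jump}
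M_t=u(Y_t+\Delta C_t)+A^Y_{t-},\qquad t>0.
\end{equation}
Under the dynamics in \eqref{eq:B}, we have $Y_{t-}=Y_t+\Delta C_t$. Then $M$ is continuous, and It\^o's formula gives $dM=Y^{-R}Z\,dW$. Conversely, a local martingale $M$ is continuous, so \eqref{eq:jump} forces $\Delta Y=-\Delta C$. Martingale representation and It\^o's formula for $u^{-1}$ then give the dynamics.

Let $Y^1,Y^2$ be utilities. Both converge to $\xi$, by \eqref{eq:EZ}. Put $T=\inf\{s\ge t:Y^1_s\le Y^2_s\}\in[t,\infty]$. On $\{Y^1_t>Y^2_t\}$ we have $T>t$, and optional sampling with \eqref{eq:jump} gives
\[
u(Y^i_t)=\E_t\Big[u(Y^i_T+\Delta C_T)+\int_{(t,T)}g(Y^i_s,\Delta C_s)\,dC_s\Big].
\]
Now $Y^1_T\le Y^2_T$, while $Y^1>Y^2$ on $(t,T)$ and $g$ is decreasing. So the right side is no larger for $i=1$ than for $i=2$, and the event is null. Symmetry gives $Y^1=Y^2$.
\end{proof}

\begin{lem}\label{lem:exist}
A plan with $\xi\ge\eps>0$ has a utility $Y\ge\eps$. It solves \eqref{eq:B}, the kernel $\theta^*=-RZ/Y$ lies in $\Theta_b$, and $Y_t=\V_t^{\theta^*}=\V_t$.
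\end{lem}

\begin{proof}
\emph{Step 1. Bounded plans.} Assume that $C_\infty+\xi$ is bounded, and consider
\[
\widetilde Y_t=\xi+C_\infty-\int_t^\infty\frac R2\frac{Z_s^2}{(\widetilde Y_s-C_s)\vee\eps}\,ds-\int_t^\infty Z_s\,dW_s .
\]
The process $r\mapsto\int_0^{r/(1-r)}(1+s)^{-1}dW_s$ is a Brownian motion on $[0,1]$ and generates the time-changed filtration. The driver is homogeneous of degree two in $Z$, so the equation keeps its form under this time change. By (K), it has a solution with $\widetilde Y$ bounded and $\int_0^\infty Z^2ds<\infty$.

Put $Y=\widetilde Y-C$. By It\^o's formula, $\exp(-RY/\eps)$ is a bounded local submartingale. Its limit is at most $e^{-R}$, so $Y\ge\eps$, and $Y$ solves \eqref{eq:B}. Since $u(Y)+A^Y$ is bounded, Lemma~\ref{lem:unique} shows that $Y$ is the utility. Lemma~\ref{lem:dual} gives $Y_t=\V_t$.

The drift of $u(\widetilde Y)$ is $\frac R2\widetilde Y^{-R}Z^2(1/Y-1/\widetilde Y)\ge0$. Therefore
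\begin{equation}\label{eq:apriori}
u(Y_t+C_t)\le\E_t[u(\xi+C_\infty)] .
\end{equation}

\emph{Step 2. Removing the bound.} For $n\ge\eps$, let $Y^n$ be the utility of $(C\wedge n,\xi\wedge n)$, and let $M^n=u(Y^n)+A^n$ be its martingale. The measures $d(C\wedge n)$ increase with $n$. By Step 1 and \eqref{eq:rob}, $Y^n$ increases to a limit $Y$ with $Y_t\le\V_t$.

Let $\overline M_t=\E_t[u(\xi+C_\infty)]$. By \eqref{eq:apriori}, $\eps\le Y\le u^{-1}(\overline M)$. Hence $Y$ has bounded paths and $u(Y)$ is of class (D). Applying (M) to $u(Y^n)-u(\eps)$ shows that $Y$ is c\`adl\`ag.

For $k>C_0$, let $T_k=\inf\{t:C_t\ge k\}$. By \eqref{eq:jump} and \eqref{eq:apriori},
\[
u(\eps)\le M^n_{t\wedge T_k}\le\overline M_{t\wedge T_k}+k\eps^{-R},\qquad t\in[0,\infty].
\]
On each path, $C\wedge n=C$ for large $n$ and $g\le\eps^{-R}$. So $M^n\to M:=u(Y)+A^Y$ pointwise on $[0,\infty]$. Dominated convergence gives $M_{t\wedge T_k}=\E_t[M_{T_k}]$.

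Almost surely, $T_k=\infty$ for large $k$. Thus $u(Y_{T_k})\to u(\xi)$ in $L^1$, and $A^Y_{T_k}\uparrow A^Y_\infty$ with bounded expectations. Letting $k\to\infty$ proves \eqref{eq:EZ}. By Lemma~\ref{lem:unique}, $Y$ solves \eqref{eq:B}. Since $M$ converges and $Y$ has bounded paths, $\int_0^\infty Z^2dt<\infty$ a.s. Lemma~\ref{lem:dual}\,ii now gives $\V_t\le\V^{\theta^*}_t\le Y_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:EZ}]
Uniqueness is Lemma~\ref{lem:unique}. By Lemma~\ref{lem:exist} and \eqref{eq:rob}, $Y^\eps=Y(C,\xi+\eps)$ exists and is nondecreasing in $\eps$. Let $Y$ be its limit as $\eps\downarrow0$.

Suppose that the plan is regular. Then $u(Y_t)\ge\E_t[u(\xi)]$, so $\inf_tY_t>0$ a.s. Moreover $A^{Y^\eps}_\infty\uparrow A^Y_\infty$ and $\E A^{Y^\eps}_\infty\le u(Y^1_0)-\E u(\xi)$. Hence $A^{Y^\eps}\to A^Y$ uniformly in $t$, and the terminal values of the martingales $u(Y^\eps)+A^{Y^\eps}$ converge in $L^1$. By Doob's inequality, these martingales converge uniformly in probability. So $Y$ is c\`adl\`ag and satisfies \eqref{eq:EZ}.
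\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Let $\theta^n$ be the kernel of Lemma~\ref{lem:exist} for $(C,\xi+1/n)$. With $\V^\theta$ computed for $(C,\xi)$, that lemma gives
\[
\V_t\le\V^{\theta^n}_t\le Y_t^{1/n}\le\V^\theta_t+\frac{\E_tL^\theta_\infty}{nL^\theta_t}\qquad\text{for all }\theta\in\Theta .
\]
The last term tends to zero because $L^\theta_\infty$ is integrable. Let $n\to\infty$ and take the essential infimum over $\theta$. This gives $Y_t=\V_t=\lim_n\V_t^{\theta^n}$. In the situation of the last claim, \eqref{eq:EZ} shows that $Y^{1/n}$ is constant after $\tau$, so $\theta^n$ vanishes there.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:disc}]
Put $C^\pi=C_{t_j}$ on $[t_j,t_{j+1})$ and $\xi^\pi=\xi+C_\infty-C_{t_k}$. For the plan $(C^\pi,\xi^\pi+\eps)$, equations \eqref{eq:EZ} and \eqref{eq:jump} reduce to the discrete recursion started from $\xi+\eps$. Monotone convergence as $\eps\downarrow0$ and Theorem~\ref{thm:equiv} give
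\[
U^\pi_0=Y_0(C^\pi,\xi^\pi)=\inf_{\theta\in\Theta_b}\E\Big[\int_{(0,\infty)}L^\theta_{\pi(s)}\,dC_s+L^\theta_\infty\xi\Big],
\]
where $\pi(s)=\min\{t_j:t_j\ge s\}$. Since $L^\theta$ is a submartingale and $C$ is adapted, optional projection yields $U^\pi_0\ge\V_0$. For fixed $\theta\in\Theta_b$, the expectation tends to $\V^\theta_0$ by dominated convergence. Hence $\limsup U^\pi_0\le\V_0$.
\end{proof}

\subsection{Analysis of the variational inequality: Proof of Proposition \ref{pro:HJB}}
Assumption~\ref{as:main} is in force from now on. Write $\cL v=\frac{\sigma^2}2(v''-\Phi_v)$, where
\[
\Phi_v(x)=\Phi(x,v(x),v'(x)),\qquad\Phi(x,y,p)=\frac{2(\rho y-\mu(x)p)}{\sigma^2(x)}+\frac{Rp^2}y .
\]
Note that $\Phi(x,y,1)$ has the sign of $Q(y;x)$. Put $k=2\mu^+/\sigma^2$.

The two conditions on $\cL v$ in the definition of a solution are equivalent to
\begin{equation}\label{eq:int}
v'(z)-v'(x)\le\int_x^z\Phi_v\quad(0<x<z),\qquad\text{with equality if $v'>1$ on $(x,z)$.}
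\end{equation}
Also, $v''=0$ a.e.\ on $\{v'=1\}$. We record three consequences for a solution $v$. First, $v''\ge-kv'$ a.e., so
\begin{equation}\label{eq:slope}
v'(x)\le v'(z)\exp\Big(\int_x^zk\Big),\qquad x\le z .
\end{equation}
Second, $v'$ cannot return to one while $\Phi_v\ge0$:
\begin{equation}\label{eq:forward}
v'(x)>1\text{ and }\Phi_v\ge0\text{ on }[x,z]\quad\Longrightarrow\quad v'>1\text{ and }v''=\Phi_v\text{ on }[x,z].
\end{equation}
Third, if $v'(N)=1$, then for $0<x\le N$
\begin{equation}\label{eq:skor}
v'(x)=1+\max_{x\le z\le N}\Big(-\int_x^z\Phi_v\Big).
\end{equation}
Indeed, \eqref{eq:int} gives ``$\ge$'', and equality holds at the first $z\ge x$ with $v'(z)=1$. Equation \eqref{eq:skor} is Skorokhod's reflection formula, run from right to left.

\begin{lem}\label{lem:compact}
Fix $N>0$ and $P\ge1$.
\begin{enumerate}
\item There is $\delta>0$ such that every solution on $[0,N]$ with $v'\le P$ satisfies $v'=1$ on $\{v\le\delta\}$. It can be chosen independently of $\xi_0$ and locally uniformly in $R>0$.
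\item Consider solutions on $[0,N]$ with slopes at most $P$ and parameters $(R_n,\xi_0^n)\to(R,\xi_0)$, $R>0$. A subsequence converges in $C^1$ to a solution for $(R,\xi_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
i. Let $K=1+\max_{[0,N]}k$, $y_1=N\wedge(R/K)$ and $\delta=y_1/(eP^{1/R})$. Suppose that $x_0>0$, $v(x_0)\le\delta$ and $v'(x_0)>1$. Since $v(x)\ge x$, there is $x_1\le N$ with $v(x_1)=y_1$. On $[x_0,x_1]$ we have $\Phi_v\ge(v')^2(R/v-K)\ge0$. By \eqref{eq:forward}, $(\log v')'\ge(R/v-K)v'$ there. Hence
\[
v'(x_1)>(y_1/\delta)^Re^{-Ky_1}\ge P,
\]
a contradiction. After halving $\delta$, the case $x_0=0$ follows by continuity.

ii. By i, the solutions are bounded away from zero, uniformly, wherever their slope exceeds one. Their second derivatives are therefore uniformly bounded. Apply the Arzel\`a--Ascoli theorem. The inequality in \eqref{eq:int} passes to the limit. So does the equality, on compact intervals where the limiting slope exceeds one.
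\end{proof}

\begin{lem}\label{lem:comp}
Let $v$ be a solution and $w$ a supersolution on $[0,N]$. If $v(N)\le w(N)$ or $v'(N)=1$, then $v\le w$.
\end{lem}

\begin{proof}
Suppose that $\lambda=\sup_{(0,N]}v/w>1$. We have $\limsup_{x\downarrow0}v/w\le1$. This is clear if $w(0)>0$, and otherwise $v(x)=x\le w(x)$ near zero by Lemma~\ref{lem:compact}. So there is a largest maximizer $z\in(0,N]$. At this point, $v'(z)\ge\lambda w'(z)>1$ and $v(z)>w(z)$. By hypothesis, $z<N$.

The functions $\gamma=v'/v$ and $\bar\gamma=w'/w$ thus agree at $z$. Near $z$ they satisfy $\gamma'=F(x,\gamma)$ and $\bar\gamma'\le F(x,\bar\gamma)$ a.e., where
\[
F(x,\gamma)=\frac{2(\rho-\mu(x)\gamma)}{\sigma^2(x)}+(R-1)\gamma^2 .
\]
Gronwall's lemma gives $\bar\gamma\le\gamma$ just to the right of $z$. So $v/w$ is nondecreasing there, contrary to the choice of $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:HJB}]
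\emph{Step 1. Shooting.} Let $\xi_0>0$ and $P=\exp\int_0^Nk$. The function
\[
\widetilde\Phi(x,y,p)=\Phi\big(x,\,y\vee\xi_0,\,(p\wedge P)\vee1\big)
\]
is Lipschitz in $(y,p)$, uniformly in $x\in[0,N]$. For $y\in\mathbb R$, consider
\[
v(x)=y-\int_x^Np(s)\,ds,\qquad p(x)=1+\max_{x\le z\le N}\Big(-\int_x^z\widetilde\Phi(s,v(s),p(s))\,ds\Big).
\]
For two inputs $(v,p)$ and $(\bar v,\bar p)$, the right sides differ by at most a constant times $\int_x^N(|v-\bar v|+|p-\bar p|)$. Picard iteration and Gronwall's lemma give a unique continuous solution, depending continuously on $y$.

With $\Psi(x)=\int_0^x\widetilde\Phi(s,v(s),p(s))\,ds$, we have $p(x)=1+\Psi(x)-\min_{[x,N]}\Psi$. The minimum is Lipschitz and nondecreasing in $x$, and locally constant where $p>1$. So $p$ is Lipschitz, $p\ge1$, $p(N)=1$, and $p'\le\widetilde\Phi$ a.e., with equality on $\{p>1\}$. As in \eqref{eq:slope}, $p\le P$.

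Hence $y-PN\le v(0)\le y-N$, and some $y$ gives $v(0)=\xi_0$. For this $y$, all truncations are inactive, and we have found $v_N$. For $\xi_0=0$, let $\xi_0\downarrow0$ and use Lemma~\ref{lem:compact}. Uniqueness follows from Lemma~\ref{lem:comp}. Compactness and uniqueness also show that $v_N$ depends continuously on $\xi_0$, in the $C^1$ norm.

\emph{Step 2. The half-line.} The function $x+\xi_0+c$ is a supersolution. By Lemma~\ref{lem:comp},
\[
x+\xi_0\le v_N(x)\le v_{N'}(x)\le x+\xi_0+c\qquad(x\le N\le N').
\]
So every unit interval in $[0,N]$ contains a point where $v_N'\le1+c$. By \eqref{eq:slope},
\begin{equation}\label{eq:unif}
v_N'(x)\le(1+c)\exp\Big(\int_x^{x+1}k\Big),\qquad x\le N-1 .
\end{equation}
By Lemma~\ref{lem:compact}, $v^*=\lim_Nv_N$ is a solution on $\Rp$. It also satisfies the bound \eqref{eq:unif}.

A supersolution multiplied by $\lambda\ge1$ is again a supersolution. Since $(1+c/N)v_N(N)\ge N+\xi_0+c$, Lemma~\ref{lem:comp} gives the remaining inequality in \eqref{eq:sandwich}. Finally, let $v,w$ be solutions asymptotic to $x$, and let $\lambda>1$. Then $v(N)\le\lambda w(N)$ for large $N$, so $v\le\lambda w$. Letting $\lambda\downarrow1$ and exchanging $v$ and $w$ proves uniqueness.
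\end{proof}

\subsection{Band strategies and their value}

\begin{lem}\label{lem:band}
The band strategy of Definition~\ref{dfn:band} is well defined. For $G=G_N$, it satisfies $J(x,D^N)=v_N(x)$ for every $x\ge0$.
\end{lem}

\begin{proof}
Let $(X^n,D^n,\tau^n)$ be the surplus, dividend and ruin time for the bands $I_0,\dots,I_n$. If there are finitely many bands, this sequence is eventually constant. The process $X^n$ takes no value in $I_0\cup\dots\cup I_n$.

\emph{Step 1. Monotonicity.} We show that $X^{n+1}\le X^n$, by induction over the reflection phases of $X^n$. The inequality holds at time zero. Suppose that it holds at the start of a phase in which $X^n$ is reflected at $l_i$. The process $X^{n+1}$ has no upward jumps and avoids $I_i$, so it stays at or below $l_i$.

Apply It\^o's formula to $((X^{n+1}-X^n)^+)^3$ during the phase, up to $\tau^{n+1}$. The dividends $D^{n+1}$ can only lower this quantity. The dividends $D^n$ do not affect it, since they are paid when $X^n=l_i\ge X^{n+1}$. As $\mu,\sigma$ are Lipschitz on $[0,l_0]$, Gronwall's lemma shows that it stays zero. After $\tau^{n+1}$ the inequality is trivial.

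The phase ends when $X^n$ reaches $0$ or some $r_j$. In the first case, both processes are at zero. In the second, $X^{n+1}\le r_j$ at that time, and hence $X^{n+1}\le l_j=X^n$, because $X^{n+1}$ avoids $I_j$.

\emph{Step 2. The limit.} Let $X^n\downarrow\bar X$ and $\tau^n\downarrow\bar\tau$. By dominated convergence for stochastic integrals, along a subsequence $X^n+D^n$ converges a.s., locally uniformly, to the continuous process
\[
x+\int_0^{t\wedge\bar\tau}\mu(\bar X_s)\,ds+\int_0^{t\wedge\bar\tau}\sigma(\bar X_s)\,dW_s .
\]
Thus $D^n$ converges pointwise along this subsequence to a nondecreasing $\bar D$. Put $X_t=\bar X_{t+}$ and $D_t=\bar D_{t+}$. These processes are adapted and differ from $\bar X,\bar D$ at only countably many times. The process $X$ takes values in the closed set $[0,l_0]\setminus G$, and its first zero $\tau$ is at most $\bar\tau$. So $D$, stopped at $\tau$, is a strategy.

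\emph{Step 3. The equation holds off $G_N$.} Let $w=v_N$. We claim that $\cL w=0$ a.e.\ outside $G_N$. This is known on $\{w'>1\}$. At almost every other point of $(0,N)$ we have $w''=0$ and $\Phi_w\ge0$, so we need only consider $z$ with $w'(z)=1$ and $\Phi_w(z)>0$. By \eqref{eq:forward}, $w'=1$ on a left neighbourhood of such a $z$. Hence $z\in G_N$, or $z$ is one of the countably many $r_i$.

\emph{Step 4. The value.} For large $n$, $w(X^n)$ is bounded below before ruin by a fixed positive constant. This is clear if $\xi_0>0$. If $\xi_0=0$, it holds because one band has $l_i=0$, by Lemma~\ref{lem:compact}. On the range in question, $\cL w$ is bounded and
\[
h=\rho w+\frac{R\sigma^2(w')^2}{2w}
\]
is bounded and continuous. Since $w'=1$ on the closure of each band,
\begin{equation}\label{eq:ito-n}
w(X^n_t)=w(x)-D^n_t+\int_0^{t\wedge\tau^n}(h+\cL w)(X^n_s)\,ds+\int_0^{t\wedge\tau^n}(\sigma w')(X^n_s)\,dW_s .
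\end{equation}

For a Borel set $B\subset[0,l_0]$, let $f''=\mathbf 1_B$ and $f(l_0)=f'(l_0)=0$. Then $-|B|\le f'\le0$ and $0\le f\le l_0|B|$, so dividends can only raise $f(X^n)$. It\^o's formula gives
\[
\E\int_0^{t\wedge\tau^n}\tfrac12(\sigma^2\mathbf 1_B)(X^n_s)\,ds\le|B|\Big(l_0+t\max_{[0,l_0]}|\mu|\Big).
\]
By Step 3, the $L^1$ norm of the $\cL w$ term in \eqref{eq:ito-n} is therefore at most a constant times $\sum_{i>n}(r_i-l_i)$, which tends to zero.

Pass to the limit in \eqref{eq:ito-n} at rational times, and then take right limits. It follows that
\[
S_t=e^{-\rho(t\wedge\tau)}w(X_{t\wedge\tau}),\qquad Z_t=e^{-\rho t}(\sigma w')(X_t)\mathbf 1_{\{t<\tau\}}
\]
solve \eqref{eq:B}, with $S$ bounded and $S_0+C_0=w(x)$. Lemma~\ref{lem:dual}\,i gives $J(x,D^N)\ge v_N(x)$. The reverse inequality is Lemma~\ref{lem:upper}\,ii below, whose proof does not use the present lemma.
\end{proof}

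\subsection{Verification: Proof of Theorem \ref{thm:policy}}
Fix a strategy $D$ from $x$. Since $\mu(x)\le\rho(x+c)$, the process $e^{-\rho(t\wedge\tau)}(X_t+\xi_0+c)+C_t$ is a nonnegative local supermartingale. So, for each stopping time $T\le\tau$,
\begin{equation}\label{eq:K}
K_T:=\E_T[C_\infty-C_T+\xi]\le e^{-\rho T}(X_T+\xi_0+c)\qquad\text{on }\{T<\infty\}.
\end{equation}
On $\{T=\tau\}$ we have $K_T=\xi$.

Let $w$ be a supersolution and $S_t=e^{-\rho t}w(X_t)$. On a time interval up to ruin on which $\theta=-R(\sigma w'/w)(X)$, It\^o's formula gives
\begin{equation}\label{eq:ver}
d(L^\theta S)+L^\theta dC=L^\theta e^{-\rho t}\big[\cL w(X)\,dt-d\Gamma+(1-R)(\sigma w')(X)\,dW\big].
\end{equation}
Here $\Gamma$ is nondecreasing, with $d\Gamma^c=(w'(X)-1)\,dD^c$ and $\Delta\Gamma_t=\int_{X_t}^{X_{t-}}(w'-1)$.

This kernel need not belong to $\Theta$ on an unbounded horizon. The next lemma controls the cost of switching it off.

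\begin{lem}\label{lem:upper}
\begin{enumerate}
\item Let $T_0\le\tau$ be a bounded stopping time such that $X$ is bounded by a constant on $[0,T_0]$. Let $\theta$ be bounded and progressively measurable on $[0,T_0]$. Then
\[
J(x,D)\le\E\Big[\int_{[0,T_0]}L^\theta\,dC+L^\theta_{T_0}e^{-\rho T_0}v^*(X_{T_0})\Big].
\]
\item If $X_t\le N$ for all $t\ge0$, then $J(x,D)\le v_N(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
i. Take $N$ larger than the bound on $X$, and take $\eps>0$. Let $v_N^\eps$ be the solution of Proposition~\ref{pro:HJB} on $[0,N]$ for the payout $\xi_0+\eps$. Put $w=(1+c/N)v_N^\eps$. This is a supersolution with $w(y)\ge y+\xi_0+\eps$ and $w(N)\ge N+\xi_0+c$. The function $\gamma=w'/w$ is bounded. Set
\[
T=\tau\wedge\inf\{t\ge T_0:X_t\ge N\}\wedge(T_0+n),\qquad B_n=\{T=T_0+n\}.
\]
Continue $\theta$ by $-R(\sigma\gamma)(X)$ on $(T_0,T]$ and by zero afterwards. The result is bounded and vanishes after a fixed time, so it lies in $\Theta$. Write $L=L^\theta$.

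Let $\mathcal E$ be the stochastic exponential of $\int\mathbf 1_{(T_0,T]}(1-R)(\sigma\gamma)(X)\,dW$. By \eqref{eq:ver}, on $[T_0,T]$ the process $LS+\int L\,dC$ is a supermartingale and $LS/\mathcal E$ is nonincreasing.

Off $B_n$ we have $X_T\in\{0,N\}$, so $K_T\le S_T$. On $B_n$, \eqref{eq:K} gives $K_T\le(1+c/\eps)S_T$. With $d\widehat\PP=\mathcal E_T\,d\PP$, we obtain
\begin{align*}
J(x,D)&\le\E\Big[\int_{[0,T]}L\,dC+L_TK_T\Big]\\
&\le\E\Big[\int_{[0,T_0]}L\,dC+L_{T_0}S_{T_0}\Big(1+\frac c\eps\,\widehat\PP(B_n\,|\,\mathcal F_{T_0})\Big)\Big].
\end{align*}

Under $\widehat\PP$, the drift of $X$ on $(T_0,T]$ is $\hat\mu=\mu+(1-R)\sigma^2\gamma$, which is bounded on $[0,N]$. Choose $\lambda>0$ with $\frac12\lambda^2\sigma^2-\lambda\hat\mu\ge1$ on $[0,N]$. The process $e^{-\lambda X}\in(0,1]$ then has drift at least $e^{-\lambda N}$, and dividends only raise it. Hence
\[
\widehat\E[T-T_0\,|\,\mathcal F_{T_0}]\le e^{\lambda N},\qquad\text{so}\qquad\widehat\PP(B_n\,|\,\mathcal F_{T_0})\le e^{\lambda N}/n .
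\]
Let $n\to\infty$, then $\eps\downarrow0$, then $N\to\infty$.

ii. Repeat the argument with $T_0=0$, $w=v^\eps_N$ and $T=\tau\wedge n$. Off $B_n$ we now have $T=\tau$, so no condition on $w(N)$ is needed. This gives $J(x,D)\le D_0+v_N(X_0)\le v_N(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}]
Lemma~\ref{lem:upper}\,i with $T_0=0$ gives $J(x,D)\le D_0+v^*(x-D_0)\le v^*(x)$. Together with Lemma~\ref{lem:band} and \eqref{eq:sandwich}, this proves i and the bound in ii. If $\V'(N)=1$, then $\V=v_N$ on $[0,N]$ by uniqueness. This completes ii and proves the ``if'' part of iii.

Let $0<\alpha<x<\beta$. Let $T_0$ be the minimum of $n$ and the first exit time of $X$ from $(\alpha,\beta)$. Use Lemma~\ref{lem:upper}\,i with $\theta=-R(\sigma\V'/\V)(X)$ on $[0,T_0)$, and \eqref{eq:ver} with $w=\V$. This gives
\begin{equation}\label{eq:loss}
\V(x)-J(x,D)\ge\E\int_{[0,T_0]}L^\theta_te^{-\rho t}\big(d\Gamma_t-\cL\V(X_t)\,dt\big).
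\end{equation}

Suppose that $\V'>1$ on $[\alpha,\infty)$, and that $D$ is optimal from some $x>\alpha+c$. Then \eqref{eq:loss} forces $\Gamma_{T_0}=0$, and hence $D_{T_0}=0$, for all $\beta$ and $n$. So nothing is paid up to and including $T=\inf\{t:X_t\le\alpha\}$. On $\{T=\infty\}$ nothing is ever paid. Taking $\theta=0$ and using \eqref{eq:K},
\[
J(x,D)\le\E[C_\infty+\xi]\le\alpha+\xi_0+c<x+\xi_0\le\V(x).
\]
This contradiction proves the ``only if'' part.
\end{proof}

\subsection{Shape of the policy: Proof of Theorem \ref{thm:shape} and Corollary \ref{cor:sens}}\label{sec:last}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
For the function $x\mapsto x+m$, the value of $\cL$ is $-Q(x+m;x)/(x+m)$. So $x+\xi_0$ is a solution exactly when $H_{\xi_0}=\emptyset$, which proves i.

Under the hypothesis of ii, take $m=v_N(N)-N\ge\xi_0$. The linear extension of $v_N$ is then a solution on $\Rp$, so it equals $\V$. Theorem~\ref{thm:policy}\,ii gives the claim.

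For iii, let $z>0$ satisfy $\V'(z)=1$, and put $m=\V(z)-z$. Then $z\notin H_m$. Otherwise $\Phi_\V<0$ near $z$, and \eqref{eq:int} would give $\V'<1$ to the right of $z$. Since $H_m$ is an interval or empty, one of two cases occurs.
\begin{itemize}
\item If $H_m\subset(0,z)$, replace $\V$ by $x+m$ on $[z,\infty)$. This is again a solution. By uniqueness, $\V'=1$ on $[z,\infty)$.
\item If $H_m\subset(z,\infty)$, then $\V$ and $x+m$ both satisfy \eqref{eq:skor} on $(0,z]$ with $N=z$, and they agree at $z$. Gronwall's lemma on each $[\eps,z]$ shows that they coincide. So $\V'=1$ on $(0,z]$.
\end{itemize}
Thus the open set $\{x>0:\V'(x)>1\}$ is an interval $(a,b)$. It is nonempty by i, and $b\le N$ by the proof of ii. For $z\in(0,a]$ we have $m=\xi_0$, so $z\notin H_{\xi_0}$. Hence $a\le\inf H_{\xi_0}$. Finally, $G_N=(0,a)\cup(b,\infty)$, so $D^N$ is the $(a,b)$-strategy.

For iv, the bound \eqref{eq:unif} on $\V'$ does not involve $\xi_0$. Lemma~\ref{lem:compact} on $[0,1]$ gives $\delta\in(0,1)$, independent of $\xi_0$, with $\V'=1$ on $\{\V\le\delta\}$. Since $Q(0;0)>0$, we may shrink $\delta$ so that $Q>0$ on $[0,\delta]^2$. If $\xi_0<\delta$, then $\V(x)=x+\xi_0$ and $\cL\V<0$ on $(0,\delta-\xi_0)$. For $x$ as in the statement, choose $0<\alpha<x<\beta<b\wedge(\delta-\xi_0)$. Under the $b$-threshold strategy, $T_0>0$ a.s., so the right side of \eqref{eq:loss} is positive.
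\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sens}]
Continuity follows from \eqref{eq:sandwich}, \eqref{eq:unif}, Lemma~\ref{lem:compact}\,ii and the uniqueness of $v^*$. A solution for $R_1$ is a supersolution for each $R_2>R_1$. By Lemma~\ref{lem:comp}, it dominates $v_N$ for $R_2$. Letting $N\to\infty$ gives monotonicity of $\V$. Since $\V(x)\ge x+\xi_0$, the set where equality holds grows with $R$.
\end{proof}

\begin{proof}[Proof of the last assertion of Remark \ref{rem:CPW}]
We have $H_{\bar\xi}=\emptyset$. By Theorem~\ref{thm:shape}\,i and Corollary~\ref{cor:sens}, $\V\to x+\bar\xi$ locally in $C^1$ as $\xi_0\uparrow\bar\xi$. Also $Q(\bar\xi;0)>0$, because $\bar\xi>\psi^+(0)$. So there are $r,\kappa>0$ such that, for $\xi_0$ near $\bar\xi$, we have $\Phi_\V\ge\kappa$ on $[0,2r]$ and $\V'(2r)<1+\kappa r$.

By \eqref{eq:forward}, $\V'$ cannot exceed one anywhere in $(0,r]$. Thus $\V(x)=x+\xi_0$ and $\cL\V<0$ on $(0,r)$. As in the proof of Theorem~\ref{thm:shape}\,iv, \eqref{eq:loss} shows that the $b$-threshold strategy earns strictly less than $x+\xi_0$ from every $x\in(0,b\wedge r)$.
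\end{proof}

\end{document}
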